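\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption A}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\N}{\mathcal{N}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Convergence of the Whole Sequence of ASPEN Iterates for Finite-Sum Problems with Nonlinear Equality Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
ASPEN, introduced by Kreji\'c, Krklec Jerinki\'c, Ostoji\'c and Vu\v{c}i\'cevi\'c, is a quadratic penalty method with additional sampling and a nonmonotone line search. Its convergence theorem gives, almost surely and under LICQ, one accumulation point that is a KKT point. We strengthen this theorem without changing the method. First, all accumulation points are KKT points, even if the data are only continuously differentiable and LICQ is relaxed to a local error bound. Second, suppose also that the derivatives are locally Lipschitz, that the objective satisfies a \L{}ojasiewicz inequality on the feasible set, and that the relaxation terms $\epsilon_k$ of the line search are nonincreasing with $\sum_k\sqrt{\epsilon_k}<\infty$. Then the iterates have finite length and converge to a single KKT point, and the best KKT residual is $o(k^{-1/2})$. No control of the times at which the penalty parameter grows is needed. Examples show that convergence can fail for semialgebraic data without the error bound, and for polynomial data under LICQ when $\epsilon_k=(k+1)^{-p}$ with any $p\in(1,2)$. The condition on $\sqrt{\epsilon_k}$ is necessary for finite length.
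\end{abstract}

\section{Introduction}\label{sec1}

The subject of this paper is the finite-sum problem
\begin{equation}\label{problem}
\min_x f(x):=\frac1N\sum_{i=1}^N f_i(x)\quad\mbox{subject to}\quad h(x)=0,
\end{equation}
with continuously differentiable, possibly nonconvex data $f_i:\R^n\to\R$ and $h:\R^n\to\R^m$. When $N$ is large, it is natural to compute steps from a subsample. Additional sampling methods check each such step on a second, small sample, and enlarge the working sample when the check fails. They have been developed for unconstrained problems \cite{lsos,tr}, for linear equality constraints \cite{ipas} and for bounds \cite{asbox}.

Kreji\'c, Krklec Jerinki\'c, Ostoji\'c and Vu\v{c}i\'cevi\'c \cite{aspen} combined this technique with a quadratic penalty and named the resulting method ASPEN. Their main result \cite[Theorem 3.6]{aspen} assumes globally Lipschitz gradients and bounded iterates. It states that, almost surely, some accumulation point is a KKT point, provided that the linear independence constraint qualification (LICQ) holds. It does not say whether the other accumulation points are KKT points, or whether the iterates converge.

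Classical penalty theory does not settle these questions, because it concerns only the points at which the subproblems are stopped. For such points in augmented Lagrangian methods, Andreani, Mart\'inez and Svaiter \cite{ams} used a \L{}ojasiewicz inequality for the infeasibility measure, and Andreani, Haeser, Prado and Secchin \cite{ahps} showed that a local error bound keeps the multiplier estimates bounded. We borrow both hypotheses. Complexity bounds for quadratic penalty methods \cite{goyens,lu} do not address convergence of the sequence either.

Convergence of whole sequences is usually obtained from \L{}ojasiewicz-type inequalities \cite{ama,abs}, and this technique has been extended to nonmonotone methods \cite{qian,qiu}. El Bourkhissi and Necoara \cite{necoara} apply it to a linearized quadratic penalty method with a finite penalty parameter. For stochastic SQP, Curtis, Jiang and Wang \cite{curtis} prove almost sure convergence of the iterates under a local condition of Polyak--\L{}ojasiewicz type. The closest result that we know is due to Xu, Li and Pong \cite{xlp}, who prove finite length for a deterministic quadratic penalty method with varying penalty parameters. They allow nonsmooth terms and obtain rates for the iterates, which we do not. However, their convergence theorem \cite[Theorem 3.1]{xlp} requires step sizes of exact order $k^{-r}$, $r\in[0,1)$, and errors that decay at prescribed rates in $k$.

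ASPEN has no such schedule. Its penalty parameter $\mu$ is multiplied by a fixed factor at times determined by the iterates. With the full sample, each multiplication may raise the penalty function by an amount of order $1/\mu$, and the method then follows gradients that may be as small as $1/\mu$. The gain in function value could therefore pay for a displacement of order one after every update. We show that such displacements do occur for degenerate constraints, and that a local error bound excludes them.

Our contributions, all for the unmodified method, are the following.
\begin{itemize}
\item[-] Under the hypotheses of \cite{aspen}, \emph{every} accumulation point is a KKT point. No Lipschitz condition is needed, and a local error bound can replace LICQ. For analytic or semialgebraic constraints, the error bound is needed only at the accumulation point in question.
\item[-] Under the error bound and Assumptions A\ref{A3}--A\ref{A4} below, the iterates have finite length and converge to one KKT point. These assumptions hold for analytic data and $\epsilon_k=O(k^{-p})$, $p>2$. The case $N=1$ covers all inner iterates of the classical quadratic penalty method with warm-started gradient steps and tolerance $1/\mu$. To our knowledge the result is new even in that case.
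\item[-] In the same setting a KKT residual $\varepsilon$ is reached in $o(\varepsilon^{-2})$ iterations. This estimate is asymptotic and depends on the instance. The worst-case bound of \cite{goyens} for first-order quadratic penalty methods, which needs no \L{}ojasiewicz inequality for $f$, is $\tilde O(\varepsilon^{-3})$.
\item[-] Counterexamples show that the error bound cannot be dropped and that the threshold $2$ for $p$ cannot be lowered.
\end{itemize}

\textbf{Paper organization.} Section \ref{sec2} recalls the method and Section \ref{sec3} proves the convergence results. The counterexamples are in Section \ref{sec4}, and Section \ref{sec5} closes with what remains open.

\textbf{Notation.} Norms are Euclidean or spectral. We write $J(x)\in\R^{m\times n}$ for the Jacobian of $h$, $Z=h^{-1}(0)$ for the feasible set and $q=\frac12\|h\|^2$. LICQ holds at $x$ if $J(x)$ has rank $m$. A point $x\in Z$ is a KKT point if $\nabla f(x)+J(x)^T\lambda=0$ for some $\lambda$. The letter $K$ denotes positive constants that may change from line to line. These constants, and those hidden in $O(\cdot)$, may depend on the sample path but not on the iteration.

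\section{The algorithm}\label{sec2}

For a nonempty subset $S$ of $\N=\{1,\dots,N\}$ let
$$F_S(x,\mu)=\frac1{|S|}\sum_{i\in S}f_i(x)+\mu q(x),\qquad F=F_{\N},\qquad F_i=F_{\{i\}}.$$
Gradients are taken in $x$. The input consists of $x_0\in\R^n$, $N_0\in\N$, constants $\beta,\eta,c\in(0,1)$, $C,\mu_0>0$, $\gamma>1$, and positive numbers $\epsilon_k$ with $\sum_k\epsilon_k<\infty$. Iteration $k$ of ASPEN \cite{aspen} has the following steps.

\begin{enumerate}[S1.]
\item Select any $\N_k\subseteq\N$ with $N_k$ elements and put $g_k=\nabla F_{\N_k}(x_k,\mu_k)$.
\item Let $\alpha_k$ be the largest of the numbers $1,\beta,\beta^2,\dots$ for which $\bar x_k=x_k-\alpha_kg_k$ satisfies
\begin{equation}\label{armijo}
F_{\N_k}(\bar x_k,\mu_k)\le F_{\N_k}(x_k,\mu_k)-\eta\alpha_k\|g_k\|^2+\epsilon_k .
\end{equation}
\item If $N_k=N$, put $x_{k+1}=\bar x_k$ and $N_{k+1}=N$. Put $\mu_{k+1}=\gamma\mu_k$ if $\|g_k\|<1/\mu_k$, and $\mu_{k+1}=\mu_k$ otherwise.
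\item If $N_k<N$, select a size $1\le D_k\le N_k$, draw a subset $\D_k\subseteq\N$ of that size, and test whether
\begin{equation}\label{test}
F_{\D_k}(\bar x_k,\mu_k)\le F_{\D_k}(x_k,\mu_k)-c\|\nabla F_{\D_k}(x_k,\mu_k)\|^2+C\epsilon_k .
\end{equation}
If so, put $x_{k+1}=\bar x_k$ and $N_{k+1}=N_k$. If not, put $x_{k+1}=x_k$ and select $N_k<N_{k+1}\le N$. Put $\mu_{k+1}=\gamma\mu_k$ if $\|h(x_k)\|>\epsilon_k$, and $\mu_{k+1}=\mu_k$ otherwise.
\end{enumerate}

Conditionally on everything that precedes the draw, $\D_k$ is uniform among the subsets of size $D_k$. The relaxation in \eqref{armijo} goes back to Li and Fukushima \cite{lifu}, and the line search terminates because $\epsilon_k>0$. As in \cite{aspen}, a sample path belongs to the mini-batch (MB) scenario if $N_k<N$ for all $k$, and to the full sample (FS) scenario otherwise.

\section{Convergence analysis}\label{sec3}

We first study the accumulation points. We then prove finite length in the MB scenario and in the FS scenario, and collect the conclusions in Theorem \ref{main}.

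\begin{assumption}\label{A1}
The functions $f_1,\dots,f_N$ and $h$ are continuously differentiable.
\end{assumption}

Put $t_k=1/\mu_k$ and $s_k=\|x_{k+1}-x_k\|$, and define
\begin{align*}
G_k&=\max_{i\in\N}\|\nabla F_i(x_k,\mu_k)\|,& a_k&=G_k^2&&\mbox{in the MB scenario},\\
G_k&=\|\nabla F(x_k,\mu_k)\|,& a_k&=\alpha_kG_k^2&&\mbox{in the FS scenario}.
\end{align*}
The first lemma is a version of \cite[Lemmas 3.1 and 3.2]{aspen}, which follow \cite{tr}. We give a proof that is valid for sampling without replacement.

\begin{lemma}\label{descent}
Suppose that Assumption A\ref{A1} holds. There are $c_0,C_0>0$ and, almost surely, an index $k_1$ such that for all $k\ge k_1$
\begin{gather}
F(x_{k+1},\mu_k)\le F(x_k,\mu_k)-c_0a_k+C_0\epsilon_k,\label{dec}\\
\|\nabla F(x_k,\mu_k)\|\le G_k,\qquad s_k\le G_k,\qquad s_kG_k\le a_k.\label{steps}
\end{gather}
\end{lemma}

\begin{proof}
In the FS scenario take $k_1$ with $N_{k_1}=N$ and use \eqref{armijo}.

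Call iteration $k$ risky if $N_k<N$ and some subset of size $D_k$ violates \eqref{test}. This property is decided before $\D_k$ is drawn, and at a risky iteration the test fails with conditional probability at least $2^{-N}$. The test fails at most $N$ times in total. Hence the expected number of risky iterations is at most $N2^N$, and almost surely there are finitely many.

In the MB scenario it follows that, for large $k$, the candidate is accepted and \eqref{test} holds for every subset of size $D=D_k\le N-1$. We average over these subsets. The mean of $F_{\D}$ is $F$. With $w_i=\nabla F_i(x_k,\mu_k)$ and $\bar w=\frac1N\sum_iw_i$, the mean of $\|\nabla F_{\D}(x_k,\mu_k)\|^2$ is
$$\|\bar w\|^2+\frac{N-D}{D(N-1)}\cdot\frac1N\sum_{i=1}^N\|w_i-\bar w\|^2\ge\frac1{N^3}\sum_{i=1}^N\|w_i\|^2\ge\frac{G_k^2}{N^3}.$$
This proves \eqref{dec}. Since $g_k$ and $\bar w$ are convex combinations of the $w_i$, \eqref{steps} holds too.
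\end{proof}

From now on we fix a sample path on which Lemma \ref{descent} holds and $\{x_k\}$ is bounded. All further arguments are deterministic. Let $\Omega$ be the set of accumulation points. It is compact and $\dist(x_k,\Omega)\to0$. Let $\I=\{k\ge k_1:\mu_{k+1}>\mu_k\}$. Since $t_k$ decreases geometrically along $\I$,
\begin{equation}\label{geom}
\sum_{k\in\I}t_k^\delta<\infty\quad\mbox{for every }\delta>0.
\end{equation}
The following observation will be used twice.

\begin{lemma}\label{trap}
Let $b_k\ge0$ satisfy $\sum_kb_ks_k<\infty$ and $\liminf_k b_k=0$. Then every $\bar x\in\Omega$ is the limit of a subsequence of $\{x_k\}$ along which $b_k\to0$.
\end{lemma}

\begin{proof}
Otherwise there are $b>0$ and a ball $B$ with center $\bar x$ and radius $R$ such that $b_k\ge b$ for all large $k$ with $x_k\in B$. Then $\sum_{k:\,x_k\in B}s_k<\infty$. Choose $l$ such that $\|x_l-\bar x\|<R/2$ and the tail of this series from $l$ on is less than $R/2$. By induction $x_k\in B$ for all $k\ge l$. Hence $\liminf_kb_k\ge b$, a contradiction.
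\end{proof}

\begin{lemma}\label{feas}
Suppose that Assumption A\ref{A1} holds. Then $q$ is constant on $\Omega$ and $\nabla q=0$ on $\Omega$. In the FS scenario the set $\I$ is infinite.
\end{lemma}

\begin{proof}
Let $Q_k=q(x_k)+t_k(f(x_k)-\inf_jf(x_j))\ge0$. Multiplying \eqref{dec} by $t_k$ and using $t_{k+1}\le t_k$ gives
$$Q_{k+1}\le Q_k-c_0t_ka_k+C_0t_0\epsilon_k .$$
Thus $Q_k$ converges and $\sum_kt_ka_k<\infty$.

Suppose that $\I$ is finite in the FS scenario. Then eventually $\mu_k=\bar\mu$ and $1/\bar\mu\le\|g_k\|\le K$. As $\nabla F(\cdot,\bar\mu)$ is uniformly continuous on bounded sets, all step sizes below a fixed positive threshold satisfy \eqref{armijo}. So $t_ka_k$ stays away from zero, a contradiction.

If $\I$ is finite in the MB scenario, then eventually $\|h(x_k)\|\le\epsilon_k$, so $\Omega\subseteq Z$ and the claim holds. In all other cases $t_k\to0$, and $q(x_k)$ converges because $Q_k$ does. Moreover $\liminf_kt_kG_k=0$. Indeed, $G_k<t_k$ on $\I$ in the FS scenario, and $(t_kG_k)^2\le t_0t_ka_k\to0$ in the MB scenario. By \eqref{steps}, Lemma \ref{trap} applies with $b_k=t_kG_k$. Since
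\begin{equation}\label{gradq}
\|\nabla q(x_k)\|\le t_k(G_k+\|\nabla f(x_k)\|),
\end{equation}
we obtain $\nabla q=0$ on $\Omega$.
\end{proof}

Call $\bar x$ \emph{regular} if $\bar x\in Z$ and the local error bound $\dist(x,Z)\le K\|h(x)\|$ holds near $\bar x$. If LICQ holds at $\bar x\in\Omega$, then $J(\bar x)^Th(\bar x)=0$ forces $\bar x\in Z$, and $\bar x$ is regular by the implicit function theorem. Regularity is strictly weaker than LICQ, as $h(z,y)=(y,zy)$ shows. Near a regular point there is $\nu>0$ with
\begin{equation}\label{PL}
\|\nabla q(x)\|\ge\nu\|h(x)\| .
\end{equation}
This is known, see \cite{ahps}. To check it for $C^1$ data, let $y$ be a feasible point nearest to $x$. For $x$ close to $\bar x$ we have $\|h(x)-J(x)(x-y)\|\le\frac12\|h(x)\|$, and therefore
$$\tfrac12\|h(x)\|^2\le\nabla q(x)^T(x-y)\le K\|\nabla q(x)\|\,\|h(x)\| .$$

\begin{assumption}\label{A2}
For every $\bar x\in\Omega\cap Z$ there is $\delta\in(0,1]$ such that $q(x)\le K\|\nabla q(x)\|^{1+\delta}$ near $\bar x$.
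\end{assumption}

By \eqref{PL}, this inequality holds at regular points. It also holds at all feasible points if $h$ is subanalytic, for instance analytic or semialgebraic. This follows from the \L{}ojasiewicz inequality in the following form \cite[Theorem 3.1]{bdl}. If $\varphi:\R^n\to\R\cup\{+\infty\}$ is subanalytic, has a closed domain and is continuous on it, then every $\bar x$ in the domain admits $\theta\in[\frac12,1)$ such that
\begin{equation}\label{BDL}
|\varphi(x)-\varphi(\bar x)|^\theta\le K\dist(0,\partial\varphi(x))
\end{equation}
for $x$ in the domain near $\bar x$. Here $\partial\varphi$ is the limiting subdifferential. (The result is stated in \cite{bdl} for critical $\bar x$ and is immediate at other points.)

Inequality \eqref{dec} compares values at the same penalty parameter, so it cannot be summed directly. With $V_k=F(x_k,\mu_k)$ it reads
\begin{equation}\label{Vdec}
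V_{k+1}\le V_k-c_0a_k+C_0\epsilon_k+\rho_k,\qquad \rho_k:=(\mu_{k+1}-\mu_k)q(x_{k+1}).
\end{equation}
The terms $\rho_k$ are not accounted for in the proof of \cite[Theorem 3.3]{aspen}, and we do not rely on that result. The next proof bounds them in both scenarios.

\begin{theorem}\label{accum}
Suppose that Assumptions A\ref{A1} and A\ref{A2} hold and that $\Omega$ contains a feasible point. Then $\Omega\subseteq Z$, $\sum_ka_k<\infty$, and $f$ has a constant value $f^*$ on $\Omega$, with $V_k\to f^*$. Every $\bar x\in\Omega$ is the limit of a subsequence along which $\nabla F(x_k,\mu_k)\to0$, and every regular $\bar x\in\Omega$ is a KKT point.
\end{theorem}

\begin{proof}
Lemma \ref{feas} gives $\Omega\subseteq Z$. By compactness, the inequality of Assumption A\ref{A2} holds at $x_k$ for all large $k$, with common constants. Together with \eqref{gradq} it yields
\begin{equation}\label{muq}
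\mu_kq(x_k)\le Kt_k^\delta(1+G_k^2).
\end{equation}
We have $\rho_k=0$ for $k\notin\I$. Let $k\in\I$ be large. In the MB scenario, \eqref{muq} at the index $k+1$ gives $\rho_k\le Kt_k^\delta(1+a_{k+1})$. In the FS scenario $s_k\le G_k<t_k$, and \eqref{dec} and \eqref{muq} give
$$\frac{\rho_k}{\gamma-1}\le\mu_kq(x_k)+f(x_k)-f(x_{k+1})+C_0\epsilon_k\le K(t_k^\delta+\epsilon_k).$$
In both scenarios, therefore,
\begin{equation}\label{rho}
\rho_k\le\tfrac12c_0a_{k+1}+K(t_k^\delta+\epsilon_k)\quad\mbox{for all large }k\in\I .
\end{equation}
Sum \eqref{Vdec} from a large index $k_2$ to $l-1$ and add \eqref{dec} for $k=l$. By \eqref{rho} and \eqref{geom},
$$\inf_jf(x_j)\le F(x_{l+1},\mu_l)\le K-\tfrac12c_0\sum_{k=k_2}^la_k .$$
Hence $\sum_ka_k<\infty$. Then $\sum_k\rho_k<\infty$ by \eqref{rho}, and $V_k$ has a finite limit $f^*$ by \eqref{Vdec}.

We have $G_k\to0$ in the MB scenario, and $G_k\to0$ along $\I$ in the FS scenario. By \eqref{steps}, Lemma \ref{trap} applies with $b_k=G_k$. So every $\bar x\in\Omega$ is the limit of a subsequence along which
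\begin{equation}\label{akkt}
\|\nabla f(x_k)+J(x_k)^T\mu_kh(x_k)\|\le G_k\to0 .
\end{equation}
Along this subsequence $\mu_kq(x_k)\to0$, by \eqref{muq} if $t_k\to0$ and by feasibility if $\mu_k$ is bounded. Thus $f(\bar x)=f^*$. If $\bar x$ is regular, \eqref{gradq} and \eqref{PL} show that $\mu_kh(x_k)$ is bounded along the subsequence. Any of its accumulation points is a Lagrange multiplier at $\bar x$, by \eqref{akkt}.
\end{proof}

Convergence of the whole sequence requires two more assumptions.

\begin{assumption}\label{A3}
The maps $\nabla f$ and $J$ are locally Lipschitz. For every $\bar x\in\Omega\cap Z$ there is $\theta\in[\frac12,1)$ such that
\begin{equation}\label{loj}
|f(y)-f(\bar x)|^\theta\le K\|\nabla f(y)+J(y)^T\lambda\|
\end{equation}
for all $y\in Z$ near $\bar x$ and all $\lambda\in\R^m$.
\end{assumption}

\begin{assumption}\label{A4}
There is a positive, nonincreasing and summable sequence $\{e_k\}$ such that $\epsilon_k\le e_k^2$ for all $k$.
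\end{assumption}

Inequality \eqref{loj} holds whenever $f$ and $h$ are subanalytic. To see this, apply \eqref{BDL} to the function $\varphi$ that equals $f$ on $Z$ and $+\infty$ elsewhere, and note that $\nabla f(y)+J(y)^T\lambda\in\partial\varphi(y)$.

Until the end of the proof of Theorem \ref{FS}, all points of $\Omega$ are assumed to be regular, so that Theorem \ref{accum} applies. Let $\Omega_R=\{x:\dist(x,\Omega)\le R\}$, and let $\pi(x)$ be a fixed choice of a feasible point nearest to $x$. Note that $\pi(\Omega_R)\subseteq\Omega_{2R}$. By compactness, the inequalities \eqref{PL}, \eqref{loj} with $f(\bar x)=f^*$, and
\begin{equation}\label{EB}
\|x-\pi(x)\|\le K\|h(x)\|
\end{equation}
hold near $\Omega$ with common constants and a common exponent $\theta$.

We use a regularized form of the function $v^{1-\theta}$ from the classical \L{}ojasiewicz argument \cite{ama,abs}. For $\kappa\in(0,1]$ and $\tau>0$ let
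$$\psi(v,\tau)=\int_0^v\frac{dz}{\tau+\kappa|z|^\theta}.$$
It is odd and increasing in $v$, and
\begin{equation}\label{psi1}
|\psi(v',\tau)-\psi(v,\tau)|\le\min\left\{\frac{|v'-v|}{\tau},\ \frac{2|v'-v|^{1-\theta}}{\kappa(1-\theta)}\right\}.
\end{equation}
If $|v_k|\le\bar v$ and $\tau_k>0$ is nonincreasing, then telescoping and \eqref{psi1} give
\begin{equation}\label{psi2}
\sum_k|\psi(v_k,\tau_{k+1})-\psi(v_k,\tau_k)|\le\sum_k\big(\psi(\bar v,\tau_{k+1})-\psi(\bar v,\tau_k)\big)<\infty .
\end{equation}

\begin{theorem}\label{MB}
Suppose that Assumptions A\ref{A1}, A\ref{A3} and A\ref{A4} hold and that all points of $\Omega$ are regular. Then, in the MB scenario, $\sum_k(s_k+G_k+\|h(x_k)\|)<\infty$.
\end{theorem}

\begin{proof}
Let $k$ be large. Since $G_k\to0$, \eqref{gradq} and \eqref{PL} give $\|h(x_k)\|\le Kt_k$. For $k\notin\I$ we also have $\|h(x_k)\|\le e_k^2$. By \eqref{geom} and $\theta\ge\frac12$, the numbers $H_k=\|h(x_k)\|^\theta$ are summable, and hence so are the numbers $\|h(x_k)\|$. Likewise $\rho_k\le Kt_k$ on $\I$, so $\sum_k\rho_k^{1-\theta}<\infty$.

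Let $v_k=V_k-f^*$. By \eqref{EB}, $|V_k-f(\pi(x_k))|\le K\|h(x_k)\|$. Apply \eqref{loj} at $\pi(x_k)$ with the bounded multiplier $\mu_kh(x_k)$. This gives
$$|v_k|^\theta\le K(G_k+H_k).$$
Take $\kappa=1$ in $\psi$. By \eqref{Vdec} and the two bounds in \eqref{psi1},
$$\psi(v_{k+1},e_k)\le\psi(v_k-c_0G_k^2,e_k)+C_0e_k+K\rho_k^{1-\theta}.$$
On the other hand,
\begin{align*}
\psi(v_k,e_k)-\psi(v_k-c_0G_k^2,e_k)&\ge\frac{c_0G_k^2}{e_k+(|v_k|+c_0G_k^2)^\theta}\\
&\ge\frac{G_k^2}{K(G_k+H_k+e_k)}\ge\frac{G_k-H_k-e_k}{K}.
\end{align*}
Combine these inequalities and sum over $k$. Since $\psi(v_k,e_k)$ is bounded and \eqref{psi2} holds, we get $\sum_kG_k<\infty$. Finally, $s_k\le G_k$.
\end{proof}

This argument fails in the FS scenario, where $\|h(x_k)\|$ may be of order $t_k$ for many iterations. We will instead separate the motion along the feasible set from the motion across it. The tool is Fletcher's least-squares multiplier function \cite{fletcher}, truncated here to allow rank-deficient Jacobians.

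\begin{lemma}\label{geometry}
Suppose that Assumptions A\ref{A1} and A\ref{A3} hold and that all points of $\Omega$ are regular. There are $R>0$ and Lipschitz maps $\lambda(\cdot)$ and $P(\cdot)$ on $\Omega_{2R}$ such that $P(x)$ is an orthogonal projector,
$$u(x):=\nabla f(x)+J(x)^T\lambda(x)=P(x)\nabla f(x),$$
and the following statements hold for $x,x'\in\Omega_R$.
\begin{enumerate}[(a)]
\item If $\|x'-x\|\le R$, then
$$\|\pi(x')-\pi(x)\|\le2\|P(x)(x'-x)\|+K\|h(x)\|\,\|x'-x\|.$$
\item $|f(x)+\lambda(x)^Th(x)-f^*|^\theta\le K(\|u(x)\|+\|h(x)\|)$.
\item If $t>0$, $\|h(x)\|^2\le t$ and $g=\nabla F(x,1/t)$, then
$$\|h(x)-t\lambda(x)\|+\|P(x)g-u(x)\|\le Kt(\|g\|+t),$$
with $K$ independent of $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $y$ be feasible and near $\Omega$, and let $w$ be a right singular vector of $J(y)$ with a nonzero singular value. Applying \eqref{PL} at $y+sw$ and letting $s\to0$ shows that this singular value is at least $\nu$. Now compare $J(x)$ with $J(\pi(x))$. For $x\in\Omega_{2R}$ and small $R$, every singular value of $J(x)$ is either at least $3\nu/4$ or at most $\min\{\nu/4,K\|h(x)\|\}$. Split the singular value decomposition accordingly as $J=J_1+J_2$, with the large singular values in $J_1$.

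The pseudoinverse of $J_1$ is $J_1^+=J^T\phi(JJ^T)$, where $\phi$ is a smooth function with $\phi(z)=0$ for $z\le\nu^2/16$ and $\phi(z)=1/z$ for $z\ge9\nu^2/16$. Hence $J_1^+$ is Lipschitz in $x$. Define
$$\lambda=-(J_1^+)^T\nabla f,\qquad P=I-J_1^+J,\qquad \Pi=JJ_1^+ .$$
Then $P$ and $\Pi$ are orthogonal projectors, $u=P\nabla f$, $\Pi\lambda=\lambda$, $PJ^T=J_2^T$ and $(I-\Pi)J=J_2$. At feasible points $J_2=0$, and $P$ projects onto $\ker J$. Below we write $y=\pi(x)$ and $y'=\pi(x')$.

(a) For $w\in\ker J(y)$, \eqref{EB} provides feasible points $y+sw+o(s)$ as $s\to0$. Since $y$ is nearest to $x$, it follows that $P(y)(x-y)=0$. Similarly $P(y')(x'-y')=0$. Thus $d=y'-y$ satisfies
$$P(y)d=P(y)(x'-x)-(P(y)-P(y'))(x'-y').$$
From $h(y)=h(y')=0$ we get $J(y)d=O(\|d\|^2)$, so $(I-P(y))d=O(\|d\|^2)$. As $\|d\|\le3R$ and $\|x'-y'\|\le R$,
$$\|d\|\le\|P(y)(x'-x)\|+KR\|d\| .$$
Reduce $R$ so that $KR\le\frac12$, and use $\|P(y)-P(x)\|\le K\|h(x)\|$.

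(b) A Taylor expansion of $f+\lambda(x)^Th$ at $x$ gives
$$f(x)+\lambda(x)^Th(x)-f(y)=u(x)^T(x-y)+O(\|x-y\|^2).$$
By \eqref{EB}, the right side is $O((\|u(x)\|+\|h(x)\|)^2)$. Inequality \eqref{loj} with the multiplier $\lambda(x)$ gives $|f(y)-f^*|^\theta\le K(\|u(x)\|+\|h(x)\|)$. Since $2\theta\ge1$, the claim follows.

(c) Omit the argument $x$ and let $r=h-t\lambda$, so that $g=u+J^Tr/t$. Then $(I-P)g=J_1^Tr/t$, which gives $\|\Pi r\|\le Kt\|g\|$. Furthermore,
\begin{gather*}
(I-\Pi)r=(I-\Pi)h=J_2(x-y)+O(\|x-y\|^2)=O(\|h\|^2),\\
Pg-u=J_2^T(I-\Pi)r/t=O(\|h\|^3/t).
\end{gather*}
By \eqref{PL}, $\|h\|\le Kt(\|g\|+1)$. If $\|g\|\le1$, both error terms are therefore $O(t^2)$. If $\|g\|>1$, we use $\|h\|^2\le t$ to bound both by $K\|h\|\le Kt\|g\|$.
\end{proof}

\begin{theorem}\label{FS}
Suppose that Assumptions A\ref{A1}, A\ref{A3} and A\ref{A4} hold and that all points of $\Omega$ are regular. Then, in the FS scenario, $\sum_ks_k<\infty$.
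\end{theorem}

\begin{proof}
\emph{Step 1: a merit function.} For $x\in\Omega_R$ and $t\in[0,1]$ put
\begin{align*}
r(x,t)&=h(x)-t\lambda(x),&\Phi(x,t)&=f(x)+\lambda(x)^Th(x)-\tfrac t2\|\lambda(x)\|^2-f^*,\\
\chi(x)&=-\tfrac12\|\lambda(\pi(x))\|^2,& v(x,t)&=\Phi(x,t)-t\chi(x).
\end{align*}
Expanding the square shows that, for $t>0$,
\begin{equation}\label{split}
F(x,1/t)-f^*=\Phi(x,t)+\frac{\|r(x,t)\|^2}{2t}.
\end{equation}
By \eqref{EB}, $v$ is affine in $t$ with slope $O(\|h(x)\|)$. With Lemma \ref{geometry}(b) and $(t\|h(x)\|)^\theta\le K(t+\|h(x)\|)$ this gives
\begin{equation}\label{vbound}
|v(x,t)|^\theta\le K(\|u(x)\|+\|h(x)\|+t).
\end{equation}
Let $\tau_k=t_k+e_k$ and
$$M_k=\psi(v(x_k,t_k),\tau_k)+\chi(x_k)+\omega\|r(x_k,t_k)\| .$$
The constants $\omega>0$ and $\kappa\in(0,1]$ are fixed below, and no constant $K$ in this proof depends on them. By \eqref{psi1}, $M_k$ is bounded. It therefore suffices to find $c_3>0$ such that, for large $k$,
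\begin{equation}\label{goal}
M_{k+1}\le M_k-c_3s_k+\zeta_k\quad\mbox{with}\quad\sum_k|\zeta_k|<\infty.
\end{equation}
We know that $t_k$, $s_k$ and $h(x_k)$ tend to zero. Also $\mu_kq(x_k)=V_k-f(x_k)\to0$, so eventually $\|h(x_k)\|^2\le t_k$. Hence all parts of Lemma \ref{geometry} apply at $x_k$ for large $k$.

We pass from $M_k$ to $M_{k+1}$ by changing first $x$, then $t$, and then $\tau$. The changes of $\tau$ have a summable effect by \eqref{psi2}. The parameter $t$ changes only for $k\in\I$. Then $s_k\le G_k<t_k$, so $\|h(x_{k+1})\|\le Kt_k$ by \eqref{gradq} and \eqref{PL}. Thus $v$ changes by $O(t_k^2)$, $\psi$ by $O(t_k^2/\tau_k)=O(t_k)$, and $\|r\|$ by $O(t_k)$. These effects are summable by \eqref{geom}. It remains to study the change of $x$.

\emph{Step 2: estimates for one iteration.} Fix a large $k$ and drop the index. Unprimed quantities are evaluated at $(x_k,t_k)$ and primed ones at $(x_{k+1},t_k)$. Thus $x'=x-\alpha g$, $s=\alpha G$ and $a=sG$. Put $\hat G=G+t$ and
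\begin{gather*}
\Delta\Phi=\Phi'-\Phi,\qquad\Delta\chi=\chi'-\chi,\qquad \Delta r=\|r'\|-\|r\|,\\
\Delta W=\psi(v',\tau)-\psi(v,\tau)+\Delta\chi .
\end{gather*}
We must bound $\Delta W+\omega\Delta r$. Lemma \ref{geometry}(c) gives
\begin{equation}\label{E1}
\|r\|+\|Pg-u\|\le Kt\hat G,\qquad\|u\|+\|h\|\le K\hat G .
\end{equation}
In the identity
$$\Delta\Phi=\big[f'-f+\lambda^T(h'-h)\big]+(\lambda'-\lambda)^T(r+h'-h)-\tfrac t2\|\lambda'-\lambda\|^2,$$
the bracket equals $-\alpha u^Tg+O(s^2)$ and the other terms are $O(s\|r\|+s^2)$. By \eqref{E1}, $u^Tg=u^TPg=\|u\|^2+O(t\hat G^2)$. Therefore
\begin{equation}\label{E2}
\big|\Delta\Phi+\alpha\|u\|^2\big|\le K(\alpha+t)\alpha\hat G^2,\qquad|\Delta\Phi|\le K\alpha\hat G^2 .
\end{equation}
By \eqref{split}, the line search condition implies
\begin{equation}\label{E3}
\Delta\Phi+\frac{\|r'\|^2-\|r\|^2}{2t}\le-\eta a+e^2 .
\end{equation}
Lemma \ref{geometry}(a), \eqref{E1} and Lipschitz continuity give, for a fixed constant $K_1$,
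\begin{equation}\label{E4}
\begin{gathered}
|\Delta\chi|\le Ks,\qquad|\Delta r|\le K_1s,\\
|\Delta\chi|\le K\alpha\big(\|u\|+(t+\|h\|)\hat G\big).
\end{gathered}
\end{equation}
By the mean value theorem, $\psi(v',\tau)-\psi(v,\tau)=(v'-v)/\sigma$, where $\sigma=\tau+\kappa|\tilde v|^\theta$ and $\tilde v$ lies between $v$ and $v'$. From \eqref{vbound}, \eqref{E1} and $s\le G$ we get $|v|^\theta+|v'|^\theta\le K\hat G$. Since $v'-v=\Delta\Phi-t\Delta\chi$,
\begin{equation}\label{E5}
\Delta W=\frac{\Delta\Phi+(\sigma-t)\Delta\chi}{\sigma},\qquad e\le\sigma-t\le e+K\kappa\hat G .
\end{equation}

\emph{Step 3: short steps.} By \eqref{E2}, \eqref{E4} and \eqref{E5},
$$|\Delta W|\le K\alpha\hat G^2/(t+e)+Ks .$$
If $k\in\I$, then $s\le G<t$ and $|\Delta W|\le Kt$. If $k\notin\I$ and $\kappa^2a\le e^2$, then $\hat G\le2G$, $s\le\sqrt a\le e/\kappa$ and $|\Delta W|\le Ke/\kappa^2$. Over these two kinds of iterations, $s$, $|\Delta W|$ and $|\Delta r|$ are all summable. They can be absorbed in $\zeta_k$.

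At every other iteration $t\le G$ and $e^2<\kappa^2a\le\kappa^2G^2$. Hence
\begin{equation}\label{E6}
\hat G\le2G,\qquad\sigma-t\le K\kappa G,\qquad\sigma\le KG .
\end{equation}
We require $\kappa^2\le\eta/4$, so that the right side of \eqref{E3} is at most $-3\eta a/4$. By \eqref{E2} there is $\bar\alpha>0$, independent of $\kappa$, such that at these iterations, for large $k$,
\begin{equation}\label{E7}
\big|\Delta\Phi+\alpha\|u\|^2\big|\le\eta a/8\quad\mbox{whenever }\alpha\le\bar\alpha .
\end{equation}
We divide these iterations into two classes.

\emph{Step 4: tangential steps.} Suppose that $\alpha>\bar\alpha$ or $\|u\|^2\ge\eta G^2/4$. Then $\Delta\Phi\le-\eta a/8$. For $\alpha\le\bar\alpha$ this follows from \eqref{E7}. For $\alpha>\bar\alpha$ it follows from \eqref{E3}, because $\|r\|^2/(2t)\le KtG^2\le Kta/\bar\alpha$ and $t_k\to0$. By \eqref{E4} and \eqref{E6}, $(\sigma-t)|\Delta\chi|\le K\kappa a$, which is at most $\eta a/16$ if $\kappa$ is small. So \eqref{E5} and \eqref{E6} give
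$$\Delta W\le-\frac{\eta a}{16\sigma}\le-c_1s,$$
with $c_1>0$ independent of $\kappa$. We fix $\omega=c_1/(2K_1)$ and obtain
$$\Delta W+\omega\Delta r\le-c_1s/2 .$$

\emph{Step 5: normal steps.} Suppose that $\alpha\le\bar\alpha$ and $\|u\|^2<\eta G^2/4$. Then $\Delta\Phi\ge-3\eta a/8$ by \eqref{E7}, and \eqref{E3} gives
$$\|r\|^2-\|r'\|^2\ge\tfrac34\eta t\alpha G^2 .$$
Since $\|r\|\le KtG$, this has two consequences:
$$\alpha\le Kt,\qquad\Delta r\le-\frac{3\eta t\alpha G^2}{8\|r\|}\le-c_2s,$$
with $c_2>0$ independent of $\kappa$. The first one and \eqref{E2} yield $\Delta\Phi\le-\alpha\|u\|^2+Kta$. Insert this and the last bound of \eqref{E4} into \eqref{E5}. As $\sigma\ge t$,
$$\Delta W\le\frac\alpha\sigma\big(-\|u\|^2+K(\sigma-t)\|u\|\big)+Ka+K(t+\|h\|)s .$$
Maximizing over $\|u\|$ and using \eqref{E6}, we bound the first term by
$$K\alpha(\sigma-t)^2/\sigma\le K\alpha(\sigma-t)\le K\kappa s .$$
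Thus $\Delta W\le Ka+K(\kappa+t+\|h\|)s$. We now fix $\kappa$ so small that the earlier requirements hold and $K(\kappa+t+\|h\|)\le\omega c_2/2$ for large $k$. Then
$$\Delta W+\omega\Delta r\le-\omega c_2s/2+Ka .$$
Since $\sum_ka_k<\infty$ by Theorem \ref{accum}, inequality \eqref{goal} holds with $c_3=\frac12\min\{c_1,\omega c_2\}$.
\end{proof}

We can now state the main result. It uses the KKT residual
$$\mathcal E_k=\|\nabla f(x_k)+J(x_k)^T\mu_kh(x_k)\|+\|h(x_k)\| .$$

\begin{theorem}\label{main}
Suppose that Assumption A\ref{A1} holds. Almost surely on the event that the ASPEN iterates are bounded, the following statements hold.
\begin{enumerate}[(i)]
\item If all accumulation points are regular, in particular if LICQ holds at all of them, then all of them are KKT points of \eqref{problem}.
\item If Assumption A\ref{A2} holds, then every accumulation point that is regular or satisfies LICQ is a KKT point. If one such point is isolated among the KKT points, the whole sequence converges to it.
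\item If all accumulation points are regular and Assumptions A\ref{A3} and A\ref{A4} hold, then $\{x_k\}$ converges to a KKT point of \eqref{problem}, and
$$\sum_{k=0}^\infty\|x_{k+1}-x_k\|<\infty,\qquad\min_{j\le k}\mathcal E_j=o(k^{-1/2}).$$
\end{enumerate}
\end{theorem}

\begin{proof}
Statement (i) and the first part of (ii) follow from Theorem \ref{accum} and the remarks before it. Since $s_k^2\le a_k\to0$ and the iterates are bounded, $\Omega$ is connected. Feasible points near a regular point are regular. So all points of $\Omega$ near a regular $\bar x\in\Omega$ are KKT points. If $\bar x$ is an isolated KKT point, connectedness gives $\Omega=\{\bar x\}$.

In (iii), finite length follows from Theorems \ref{MB} and \ref{FS}, and the limit is a KKT point by (i). In the MB scenario $\sum_k\mathcal E_k<\infty$, which gives even $\min_{j\le k}\mathcal E_j=o(1/k)$.

In the FS scenario $\|g_k\|\le K\mu_k$, and $\nabla F(\cdot,\mu_k)$ is $K\mu_k$-Lipschitz on a ball that contains all points within distance one of the iterates. So every step size below $t_k/K$ satisfies \eqref{armijo}, and $\alpha_k\ge\beta t_k/K$. For large $k\notin\I$ we have $G_k\ge t_k$, whence $t_k^2\le Ks_k$. With \eqref{geom} this gives $\sum_kt_k^2<\infty$. Since $t_k$ is nonincreasing, $t_k=o(k^{-1/2})$. If $j$ is the largest element of $\I$ below $k$, then $G_j<t_j=\gamma t_k$, and \eqref{gradq} and \eqref{PL} give $\mathcal E_j\le Kt_k$.
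\end{proof}

Statement (i) alone contains \cite[Theorem 3.6]{aspen}. The iterates are bounded almost surely if $f$ is bounded below and $\|h\|$ is coercive, because the proof of Lemma \ref{feas}, with $\inf f$ in place of $\inf_jf(x_j)$, then bounds $q(x_k)$. This covers logistic regression on the unit sphere, the test problem of \cite{aspen}, whose data are also analytic.

\section{Sharpness results}\label{sec4}

In the first example all hypotheses of Theorem \ref{main}(iii) can be met, except regularity. Each penalty update throws the iterate across the feasible set, and the two sides push it in opposite directions.

\begin{example}[The error bound cannot be dropped]\label{ex1}
Let $N=1$, $x=(z,y)\in\R^2$ and
$$f(z,y)=-\tfrac18y^2+\tfrac12|y|^3(z-\sgn y)^2,\qquad h(z,y)=y^3 .$$
These functions are $C^2$ and semialgebraic. Take $\gamma=7$, $\eta\le1/20$, any $\beta$ and any $\{\epsilon_k\}$. Let $\mu_0$ be large and $x_0=(0,(12\mu_0)^{-1/4})$. We claim that the iterates are bounded and accumulate at both $(1,0)$ and $(-1,0)$.

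Put $\xi=12\mu y^4$, $I_1=[0.3,1.1]$ and $I_2=[6.9,7.1]$. We show by induction that $|z_k|\le1$, $\xi_k\in I_1\cup I_2$ and $\alpha_k=1$. These bounds imply $|y_k|\le\mu_0^{-1/4}$. The constants in the terms $O(|y|)$ below are absolute, so these terms are uniformly small. We have
\begin{gather*}
F=y^2\Big(\frac{\xi-3}{24}+O(|y|)\Big),\\
\partial_zF=|y|^3(z-\sgn y),\qquad\partial_yF=y\Big(\frac{\xi-1}4+O(|y|)\Big).
\end{gather*}
A unit step keeps $z$ in $[-1,1]$ and multiplies $y$ by $(5-\xi)/4+O(|y|)$. For fixed $\mu$ it sends $\xi$ to $T(\xi)+O(|y|)$, where $T(\xi)=\xi((5-\xi)/4)^4$.

If $\xi\in I_1$, then $T(\xi)\in[0.57,1]$, so the new value is in $I_1$, and $y$ keeps its sign. Along the step the Hessian of $F$ is $\mathrm{diag}(0,(5\xi-1)/4)+O(|y|)$, with norm at most $1.2$. Hence $F$ decreases by at least $0.4\|g\|^2$, and the unit step is accepted.

If $\xi\in I_2$, then $T(\xi)\in[0.35,0.54]$, so the new value is again in $I_1$, but $y$ changes sign. The function $F$ is at least $0.16y^2$ before the step and negative after it, while $\|g\|^2\le2.4y^2$. The unit step is accepted in this case too.

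Finally, $k\in\I$ means that $\|g_k\|<1/\mu_k\le40y_k^4$. This forces
$$\xi_k=1+O(|y_k|),\qquad|z_k-\sgn y_k|\le40|y_k| .$$
Since $T(1)=1$, we then get $\xi_{k+1}=7+O(|y_k|)\in I_2$. This completes the induction.

By Lemma \ref{feas}, $\I$ is infinite, so $y_k\to0$. The sign of $y_k$ changes exactly once between consecutive elements of $\I$, and $z_k-\sgn y_k\to0$ along $\I$. The claim follows.
\end{example}

In the second example all hypotheses of Theorem \ref{main}(iii) hold, except Assumption A\ref{A4}. It uses the freedom that ASPEN leaves in the choice of $\N_k$.

\begin{example}[The exponent $2$ cannot be lowered]\label{ex2}
Let $\epsilon_k=(k+1)^{-p}$ with $1<p<2$, and fix an integer $\ell\ge3$ with $2-2/\ell>p$. Let $x=(z,y,w)\in\R^3$, $N=3$, $N_0=D_k=1$ and
$$f_1=y^\ell,\qquad f_2=-y^\ell(3+z),\qquad f_3=-y^\ell(3-z),\qquad h=w .$$
LICQ holds everywhere. For a large $k_0$ put $\bar y_k=(k+k_0)^{-1/\ell}$ and start at $(0,\bar y_0,0)$. Then $w_k=0$ for all $k$, and the penalty term plays no role. Select $\N_k=\{1\}$ whenever $y_k>\bar y_k$. Let $\mathcal S$ be the set of the other iterations. At these, select $\{2\}$ until $z_k\ge1$, then $\{3\}$ until $z_k\le-1$, and so on.

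Put $L_k=\log(y_k/\bar y_k)$. We show by induction that $|L_k|\le\log2$, $|z_k|\le2$, and that all unit steps are accepted. The constants below do not depend on $k_0$. Under these bounds all three gradients are $O(\bar y_k^{\ell-1})$ along a unit step. So their squared norms and the changes of all $f_i$ are $O(\bar y_k^{2\ell-2})$. Since
$$\bar y_k^{2\ell-2}\le k_0^{\,p-2+2/\ell}\epsilon_k,$$
condition \eqref{armijo} holds with $\alpha_k=1$, and \eqref{test} holds for every $\D_k$, when $k_0$ is large.

A step outside $\mathcal S$ leaves $z$ unchanged and multiplies $y$ by $1-\ell y^{\ell-2}$. A step in $\mathcal S$ changes $z$ by $\pm y^\ell$ and multiplies $y$ by $1+\ell(3\pm z)y^{\ell-2}$. Also $0\le\log(\bar y_k/\bar y_{k+1})\le\bar y_k^\ell$. For large $k_0$ it follows that
\begin{equation}\label{L}
\begin{aligned}
-K\bar y_k^{\ell-2}&\le L_{k+1}-L_k\le-\bar y_k^{\ell-2}/K&&\mbox{if }k\notin\mathcal S,\\
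0&\le L_{k+1}-L_k\le K\bar y_k^{\ell-2}&&\mbox{if }k\in\mathcal S .
\end{aligned}
\end{equation}
As $k\in\mathcal S$ exactly when $L_k\le0$, the bound on $L_k$ is preserved. The selection rule preserves the bound on $z_k$. This completes the induction.

The partial sums of $\sum_k\bar y_k^2(L_{k+1}-L_k)$ are bounded, by summation by parts. Multiply the upper bounds in \eqref{L} by $\bar y_k^2$ and sum. Since $\sum_k\bar y_k^\ell=\infty$, we must have $\sum_{k\in\mathcal S}\bar y_k^\ell=\infty$. So $z_k$ reaches each of its targets in finitely many steps. It is at least $1$ infinitely often and at most $-1$ infinitely often, and the bounded sequence $\{x_k\}$ does not converge.
\end{example}

For nonincreasing $\epsilon_k$, Assumption A\ref{A4} means that $\sum_k\sqrt{\epsilon_k}<\infty$. This is exactly what finite length requires.

\begin{example}[Infinite length]\label{ex3}
Let $\epsilon_k$ be nonincreasing with $\sum_k\sqrt{\epsilon_k}=\infty$. Take $N=1$, $f(z,w)=z^2$, $h(z,w)=w$, $\beta,\eta<\frac12$ and $x_0=(\sqrt{\epsilon_0/(4\eta)},0)$. If $4\eta z_k^2\le\epsilon_k$, then $\alpha_k=1$ and $z_{k+1}=-z_k$. Otherwise $\alpha_k=\beta$ and $z_{k+1}=(1-2\beta)z_k$. By induction $|z_k|\ge(1-2\beta)\sqrt{\epsilon_k/(4\eta)}$. Since $s_k\ge2\beta|z_k|$, the length is infinite.
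\end{example}

\section{Conclusions}\label{sec5}

Under a local error bound, all accumulation points of a bounded ASPEN sequence are almost surely KKT points. Under a \L{}ojasiewicz inequality and a sharp condition on the relaxation terms, the sequence has finite length, although the penalty parameter may jump to infinity at uncontrolled times. Without the error bound, convergence can fail even for semialgebraic data and arbitrarily small relaxation terms.

The experiments in \cite{aspen} use $\epsilon_k=k^{-1.1}$. This choice is covered by parts (i) and (ii) of Theorem \ref{main}, but not by part (iii), and Example \ref{ex2} shows that it cannot be while the working samples are arbitrary. We do not know whether relaxation terms of order $k^{-p}$ with $1<p\le2$ guarantee convergence of the whole sequence in the FS scenario, or when the working samples are drawn uniformly.

\end{document}
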